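\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\bs}{\backslash}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\cl}{{\downarrow\uparrow}}

\begin{document}

\title{\Large Finite bases of real-valued data under parameterizations\\ by isotone Galois connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask when finite data tables with degrees in the real unit interval have finite bases of fuzzy attribute implications. The semantics is given by a monoid of isotone Galois connections on $[0,1]$ which acts in the same way on all attributes. For commutative monoids, we prove that finite tables and finite theories describe the same closure systems in exactly one case: up to a change of scale and closure under suprema, the monoid consists of the \L ukasiewicz multiplications. For commutative monoids which are totally ordered, all finite tables have finite bases if and only if those with one attribute do and the monoid satisfies two structural conditions. For parameterizations by hedges, we obtain an explicit classification covering all left-continuous t-norms, and a failure is always witnessed by a table with at most three rows and three columns. The positive cases include continuum many non-isomorphic discontinuous t-norms.
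\end{abstract}

\section{Introduction}

A base of a data table is a non-redundant set of if-then rules which entails exactly the rules true in the table. For binary tables, a base of least size was described by Guigues and Duquenne~\cite{GD}. The theory was extended to graded attributes by Pollandt~\cite{Po}, and by Belohlavek and Vychodil~\cite{BV}, who used hedges as parameters of the semantics. Vychodil~\cite{Vy} then showed that hedges can be replaced by arbitrary monoids of isotone Galois connections without losing the basic laws of entailment.

Graded data are usually recorded on the real unit interval, yet the constructions of bases assume a finite scale of degrees. This is so for the bases given by pseudo-intents in~\cite[Theorem~15]{Vy}, for the existence theorem in~\cite{VyW}, and for the recent algorithm in~\cite{Ko}. Over infinite scales, systems of pseudo-intents need not exist~\cite{BV}. On $[0,1]$ there is thus a question which precedes all questions about minimality and algorithms: \emph{under which semantics can the dependencies in a finite table be written down by finitely many rules?} The converse question is whether every finite set of rules can be exhibited by a finite table, as functional dependencies are by Armstrong relations~\cite{Ar}.

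The closest positive results known to us come from tropical convexity. The tropical Minkowski--Weyl theorem, due to Butkovi\v c and Heged\"us~\cite{BH} and to Gaubert, see~\cite{GK}, says that a max-plus cone is finitely generated if and only if it is given by finitely many inequalities. Under the \L ukasiewicz operations, rules are max-plus inequalities, and so positive answers are to be expected there. Entailment of rules with rational degrees under the \L ukasiewicz and product operations is treated in~\cite{VyR}. These works start from a given arithmetic of degrees. A parameterization in the sense of~\cite{Vy} comes with no arithmetic, and its maps need not be continuous. We show that the existence of finite bases forces an arithmetic to appear.

Our results concern \emph{uniform} parameterizations, which apply the same map to all attributes.
\begin{enumerate}
\item Among all commutative parameterizations, only the \L ukasiewicz one answers both questions positively, up to a change of scale and closure under suprema (Theorem~\ref{th:MW}). This is a converse of the tropical Minkowski--Weyl theorem. Commutativity cannot be omitted.
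\item For commutative and totally ordered parameterizations, the first question reduces to two structural conditions and to tables with a single attribute (Theorem~\ref{th:lin}).
\item For all left-continuous t-norms and all hedges, we answer the first question explicitly (Theorem~\ref{th:hedge}). No decomposition into ordinal sums of known pieces is available for these t-norms. The answer includes many discontinuous t-norms and hedges other than the identity.
\end{enumerate}

Section~\ref{sec:prel} fixes the notation. In Section~\ref{sec:orb}, we derive restrictions on a parameterization from the finite bases of three kinds of small tables. Sections~\ref{sec:lin} and~\ref{sec:hedge} deal with totally ordered parameterizations and with hedges. Section~\ref{sec:MW} characterizes the \L ukasiewicz semantics, and Section~\ref{sec:ex} contains examples.

\section{Preliminaries}\label{sec:prel}

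\subsection{Degrees and Parameterizations}

Throughout, $L=[0,1]$. A map $f\colon L\to L$ is the lower adjoint of an isotone Galois connection iff it preserves all suprema; in particular, $f(0)=0$. We identify the connection with $f$, write $fb$ for $f(b)$, and denote the value of the upper adjoint at $a$ by $f\bs a$. Thus,
\[
  fb\le a \quad\text{iff}\quad b\le f\bs a .
\]
The map $a\mapsto f\bs a$ preserves all infima, and $(ff')\bs a=f'\bs(f\bs a)$. Maps are ordered pointwise, and $(\bigvee_i f_i)\bs a=\bigwedge_i (f_i\bs a)$.

\begin{definition}
A (\emph{uniform}) \emph{parameterization} is a set $S$ of supremum-preserving maps on $L$ which contains the identity $\id$ and is closed under composition. It is \emph{commutative} if $ff'=f'f$ for all $f,f'\in S$. It is \emph{linear} if it is commutative and totally ordered.
\end{definition}

Let $Y$ be a finite non-empty set of attributes. The maps act on $L^Y$ componentwise, and $\subseteq$ denotes the componentwise order. A \emph{fuzzy attribute implication} (a FAI) is an expression $A\I B$ with $A,B\in L^Y$. Following~\cite{Vy}, it is \emph{true} in $M\in L^Y$ if
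\[
  fA\subseteq M \text{ implies } fB\subseteq M \qquad\text{for all } f\in S.
\]
Otherwise, $M$ \emph{violates} it. A \emph{theory} is a set of FAIs, and its \emph{models} are the $M$ which violate none of them.

The pointwise suprema of all subsets of $S$ form a parameterization with the same notion of truth. It is commutative or linear if $S$ is. \emph{We therefore assume that $S$ is closed under suprema.} In particular, $S$ contains the zero map and a greatest map $\top$, and for $t,p\in L$ there is a greatest $f\in S$ with $ft\le p$. We denote it by $\rho(t,p)$.

Let $\otimes$ be a left-continuous t-norm with residuum $\to$. A \emph{hedge} is a map ${}^*\colon L\to L$ with $1^*=1$, $a^*\le a$, $(a\to b)^*\le a^*\to b^*$, and $a^{**}=a^*$. Its set $H$ of fixed points is closed under $\otimes$ and suprema. The maps $b\mapsto c\otimes b$ with $c\in H$ form a linear parameterization $S^*$, which yields the semantics given by the hedge~\cite[Example~1]{Vy}. We identify $S^*$ with $H$, so that $c\bs a=c\to a$.

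We use one classical fact about t-norms~\cite{KMP}: a continuous t-norm in which the powers of every $c<1$ tend to $0$ is isomorphic to the \L ukasiewicz t-norm if it has zero divisors, and to the product otherwise.

\subsection{Contexts and Bases}

A (finite) \emph{context} $\langle X,Y,I\rangle$ is a table with a finite non-empty set $X$ of objects and with rows $I_x\in L^Y$. A FAI is true in the context if it is true in all rows. Put
\begin{equation}\label{eq:cl}
  M^\cl=\bigcap\{f\bs I_x;\ x\in X,\ f\in S,\ M\subseteq f\bs I_x\}.
\end{equation}
The fixed points of this closure operator are the \emph{intents}. By~\cite[Theorem~10]{Vy}, $A\I B$ is true in the context iff $B\subseteq A^\cl$ iff it is true in all intents. By~\cite[Theorem~12]{Vy}, a theory entails exactly the FAIs true in the context iff its models are the intents. Such a theory is called \emph{complete}, and an inclusion-minimal complete theory is a \emph{base}. A finite base exists iff a finite complete theory does.

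Hence, a theory $\Sigma$ of true FAIs is complete iff for every non-intent $M$ there are $A\I B\in\Sigma$ and $f\in S$ with
\begin{equation}\label{eq:viol}
  fA\subseteq M,\qquad fB\nsubseteq M,\qquad fB\subseteq M^\cl .
\end{equation}
The last inclusion is automatic, because $A\I B$ is true in $M^\cl$.

\begin{definition}
A parameterization is \emph{finitely based} if every finite context has a finite base. It is \emph{$3$-based} if every context with at most three objects and at most three attributes has a finite base.
\end{definition}

\section{Orbits of Degrees}\label{sec:orb}

The \emph{orbit} of $a\in L$ is the set $\Orb_a=\{f\bs a;\ f\in S\}$. It contains $a$ and $1$ and is closed under infima. If $b\in\Orb_a$, then $\Orb_b\subseteq\Orb_a$. If $S$ is commutative, then
\begin{equation}\label{eq:comp}
  f\bs a\le f'\bs a \quad\text{implies}\quad f\bs b\le f'\bs b \text{ for all } b\in\Orb_a .
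\end{equation}

The intents of a one-attribute context with the set $E$ of entries form the set $\Orb_E=\bigcup_{a\in E}\Orb_a$. We write FAIs in one attribute as $l\I r$ with $l,r\in L$. In a base we always have $l<r$. Such a FAI is true in $m\in L$ iff $\Orb_m\cap[l,r)=\emptyset$. The context with the single entry $a$ is denoted by $(a)$.

We call $p<1$ a \emph{limit point} of $K\subseteq L$ if some sequence in $K$ decreases strictly to $p$. Only limits from above are meant. All but countably many elements of any $K\subseteq L$ are limit points of $K$, and an orbit contains all its limit points.

\begin{lemma}\label{le:count}
Let $S$ be $3$-based.
\begin{enumerate}
\item[(i)] Let $a<1$. For all $m>a$ close enough to $a$, the inclusion $\Orb_m\subseteq[a,m]\cup\Orb_a$ implies $m\in\Orb_a$.
\item[(ii)] Only countably many degrees have a finite orbit.
\end{enumerate}
\end{lemma}
\begin{proof}
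Let $W$ be the union of the intervals $[l,r)$ over a finite base of $(a)$. Then $m\in\Orb_a$ iff $\Orb_m\cap W=\emptyset$. In particular, $W$ misses $\Orb_a$. Every point below $1$ outside $W$ has a right neighborhood which misses $W$. This proves (i).

For (ii), let $a<1$ and $\Orb_a=\{f_1\bs a,\dots,f_n\bs a\}$ with $n$ distinct elements. As $m$ decreases to $a$, each $f_i\bs m$ tends to $f_i\bs a$ from above. So, for $m>a$ close to $a$, the degrees $f_i\bs m$ are distinct and lie outside $W$. Moreover $m\notin\Orb_a$, so $\Orb_m$ meets $W$, and $|\Orb_m|>n$. Therefore no element of $\{a;\ |\Orb_a|=n\}$ is a limit point of this set, and the set is countable.
\end{proof}

The next assertion rests on the fact that a condition ``present to a degree greater than $p$'' is hard to express by finitely many FAIs once it is combined with a second condition.

\begin{lemma}\label{le:limit}
Let $S$ be commutative and $3$-based, let $p$ be a limit point of $\Orb_s$, and let $d\in S$ satisfy $d\bs p\le p$. Then $d\bs s\le s$. If $S$ is linear, then $d\ge\id$.
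\end{lemma}
\begin{proof}
If the first claim fails, put $q=s$. If $S$ is linear and $d<\id$, put $q=db$ for some $b$ with $db<b$. In both cases $q'=d\bs q$ is greater than $q$. Also, any two upper adjoints are pointwise comparable on $\Orb_s\cup\{q\}$, by~\eqref{eq:comp} or by linearity. Consider the context with the rows
\[
  I_1=(p,1,q),\qquad I_2=(1,q,q),\qquad I_3=(s,1,1).
\]
For $t\in\Orb_s$ with $t>p$, put $M_t=(t,q',q)$. Since $(t,1,1)$ and $(1,q',q')$ are intents, $M_t^\cl\subseteq(t,q',q')$. Every $f\bs I_i$ containing $M_t$ has third component at least $q'$. This is clear for $i=2,3$. For $i=1$ we have $f\bs p\ge t>d\bs p$, and comparability gives $f\bs q\ge q'$. Hence $M_t$ is not an intent.

Apply~\eqref{eq:viol} to a finite base. There are a single true FAI $(A_1,A_2,A_3)\I(B_1,B_2,B_3)$, degrees $t_n\in\Orb_s$ decreasing strictly to $p$, and maps $f_n\in S$ such that
\[
  f_nA\subseteq M_{t_n}\qquad\text{and}\qquad q<f_nB_3\le q'.
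\]
We have $f_1A_1>p$, since otherwise $f_1A\subseteq I_1$ and so $f_1B_3\le q$.

Put $h=df_1$. Then $hB_3\le dq'\le q$, whence $f_n\bs q<B_3\le h\bs q$ for all $n$. By comparability, $A_1\le f_n\bs t_n\le h\bs t_n$. Thus $hA_1\le t_n$ for all $n$, and so $hA_1\le p$. This gives $f_1A_1\le d\bs p\le p$, a contradiction.
\end{proof}

\begin{lemma}\label{le:stab}
Let $S$ be commutative and $3$-based.
\begin{enumerate}
\item[(i)] Every infinite orbit has a limit point.
\item[(ii)] If $d\in S$ and $d\bs a>a$, then the non-decreasing sequence $d^n\bs a$ is eventually constant, and its final value has a finite orbit.
\end{enumerate}
\end{lemma}
\begin{proof}
We first turn increasing sequences into decreasing ones. Let $a_n=k_n\bs a$, $k_n\in S$, be strictly increasing. In the context with the single row $(a,a)$, the closure of $(a_{n+1},a_n)$ is $(a_{n+1},a_{n+1})$. By~\eqref{eq:viol}, there are $b\in L$, an infinite set $N$ of indices, and maps $f_n\in S$ with $a_n<f_nb\le a_{n+1}$ for $n\in N$. Put $\gamma_n=f_n\bs a\in\Orb_a$. By commutativity, $k_mb\le\gamma_n$ iff $f_nb\le a_m$. Hence
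\begin{equation}\label{eq:dual}
  k_mb\le\gamma_n<k_nb\qquad(n\in N,\ m>n).
\end{equation}
So the $\gamma_n$, $n\in N$, decrease strictly, and their infimum $p$ is a limit point of $\Orb_a$. Since an infinite orbit contains a strictly monotone sequence, (i) follows.

If the sequence in (ii) is not eventually constant, it is strictly increasing, and we may take $k_n=d^n$. Given $t>p$, choose $n,n'\in N$ with $\gamma_n<t$ and $n'>n+1$. By~\eqref{eq:dual}, $d^{n'-1}b\le t$ and so $dt\ge d^{n'}b>p$. Therefore $d\bs p\le p$, which contradicts Lemma~\ref{le:limit}.

The final value $v$ satisfies $d\bs v=v$, so $d\bs\gamma=\gamma$ for all $\gamma\in\Orb_v$. A limit point of $\Orb_v$ would lie in $\Orb_v$ and be a limit point of $\Orb_a$, again contradicting Lemma~\ref{le:limit}. By (i), $\Orb_v$ is finite.
\end{proof}

\section{Linear Parameterizations}\label{sec:lin}

In this section, $S$ is linear. We put
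\[
  F=\{d\in S;\ d\le\id \text{ and for every } c\in S \text{ with } c<\id \text{ there is $n$ with } c^n\le d\}.
\]
The set $F$ contains $\id$, is closed under composition, and contains every map in $S$ between one of its elements and $\id$. We consider the following conditions:
\begin{enumerate}
\item[(F1)] $\id=\bigvee\{c\in S;\ c<\id\}$ and $F\ne\{\id\}$;
\item[(F2)] for every $a\in L$ there is $d\in F$ such that $d\bs a$ has a finite orbit;
\item[(F3)] every finite context with one attribute has a finite base.
\end{enumerate}

\begin{lemma}\label{le:nec}
If $S$ is linear and $3$-based, then it satisfies {\rm(F1)} and {\rm(F2)}.
\end{lemma}
\begin{proof}
Suppose that $k=\bigvee\{c\in S;\ c<\id\}$ is smaller than $\id$. Then $k\bs b>b$ for some $b$. Lemma~\ref{le:stab}\,(ii) gives a degree $v=k^n\bs b$ with
\[
  \Orb_v \text{ finite},\qquad k\bs v=v,\qquad kv<v,
\]
where the last inequality holds because $k^nv\le b<v$. Among all $v$ with these three properties, choose one with $|\Orb_v|$ least.

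Let $w=f\bs v$ differ from $v$. Then $v\notin\Orb_w$. Indeed, if $v=e\bs w$, then $e\bs(f\bs\gamma)=\gamma$ on $\Orb_v$. So $\gamma\mapsto f\bs\gamma$ is an injective isotone self-map of a finite chain, hence the identity, and $w=v$. Thus $|\Orb_w|<|\Orb_v|$. Since $k\bs w=w$, minimality gives $kw=w$.

Put $a=kv$ and let $a\le m<v$, so that $k\bs m=v$. For $f\in S$ and $w=f\bs v$ we have $k\bs(f\bs m)=w$, whence $kw\le f\bs m\le w$. If $w\ne v$, then $f\bs m=w$. If $w=v$, then $f\bs m\in[a,m]$ for $f\ge\id$, and $f\bs m=v$ for $f\le k$. Therefore $\Orb_m\subseteq[a,m]\cup\Orb_v$. In particular, $\Orb_a=\{a\}\cup\Orb_v$ is finite, and we have a contradiction with Lemma~\ref{le:count}\,(i). This proves the first half of (F1).

By Lemma~\ref{le:limit},
\begin{equation}\label{eq:reg}
  c\bs m>m \quad\text{whenever $c<\id$ and $m$ is a limit point of an orbit.}
\end{equation}
By Lemmas~\ref{le:count}\,(ii) and~\ref{le:stab}\,(i), some orbit has a limit point $p$. Take a finite base of $(p)$. By the first half of (F1), there is $d<\id$ such that $l\le dr$ for all $l\I r$ in the base. Let $p\le m\le d\bs p$ and $fl\le m$. Using twice that $l\I r$ is true in $p$, we obtain in turn
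\[
  dfl\le p,\qquad dfr\le p,\qquad fl\le fdr\le p,\qquad fr\le p\le m .
\]
So $m$ is a model of the base, and $[p,d\bs p]\subseteq\Orb_p$. By~\eqref{eq:reg}, this interval is non-degenerate, and~\eqref{eq:reg} applies to all $m\in[p,d\bs p)$.

Choose $d'<\id$ with $d'\bs p<d\bs p$. For any $c<\id$, the final value of $c^n\bs p$ cannot lie in $[p,d\bs p)$. Hence $c^n\bs p>d'\bs p$, and so $c^n<d'$, for some $n$. Thus $d'\in F$, which completes (F1).

Finally, let $a\in L$. If $d'\bs a>a$, then (F2) holds for $a$ by Lemma~\ref{le:stab}\,(ii). Otherwise $d'\bs\gamma=\gamma$ on $\Orb_a$. Then $\Orb_a$ is finite by~\eqref{eq:reg} and Lemma~\ref{le:stab}\,(i), and we take $d=\id$.
\end{proof}

For the converse, assume (F1). The monoid $S$ acts on two complete chains: on $L$, and on $S$ itself by composition. In both, $c\bs\xi$ denotes the greatest $\eta$ with $c\eta\le\xi$. We call $\xi$ \emph{stable} if $d\bs\xi=\xi$ for all $d\in F$. We need three observations.
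\begin{itemize}
\item If $\xi<\xi'$, then $c\xi'>\xi$ for some $c<\id$. This follows from (F1).
\item If $\xi$ is not stable, then $c\bs\xi>\xi$ for every $c<\id$. Indeed, $c\bs\xi=\xi$ implies $c^n\bs\xi=\xi$ for all $n$.
\item A degree $a$ with a finite orbit is stable, because the infimum $a=\bigwedge_{c<\id}c\bs a$ is then attained.
\end{itemize}
The following divisibility property is akin to the fact that left-continuous Archimedean t-norms are continuous~\cite{Kol}.

\begin{lemma}\label{le:div}
Assume {\rm(F1)}.
\begin{enumerate}
\item[(i)] Let $K,K'\in\{L,S\}$ and let $\varphi\colon K\to K'$ be isotone with $\varphi(c\eta)=c\varphi(\eta)$ for all $c\in S$ and $\eta\in K$. If $\xi$ is the greatest element with $\varphi(\xi)\le\xi'$ and $\xi$ is not stable, then $\varphi(\xi)=\xi'$.
\item[(ii)] If $a,b\in L$ and $db\le a\le b$ for some $d\in F$, then $a=cb$ for some $c\in F$.
\end{enumerate}
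\end{lemma}
\begin{proof}
If $\varphi(\xi)<\xi'$, choose $c<\id$ with $c\xi'>\varphi(\xi)$. Then $\eta=c\bs\xi>\xi$, so $\varphi(\eta)>\xi'$. We get the contradiction $\varphi(\xi)\ge\varphi(c\eta)\ge c\xi'>\varphi(\xi)$.

In (ii) we may assume $a<b$. Then $c=\rho(b,a)$ satisfies $d\le c<\id$. So $c\in F$, and $c$ is not stable in $S$ because $c\bs c\ge\id$. Apply (i) to $\varphi(f)=fb$.
\end{proof}

A \emph{segment} is an interval $[\alpha,w]$, possibly a single point, such that $\Orb_w$ is finite and $dw\le\alpha$ for some $d\in F$. Its right endpoint $w$ is stable. Its other points $t$ are not, since $d\bs t\ge w$.

\begin{lemma}\label{le:seg}
Assume {\rm(F1)} and {\rm(F2)}. Then every orbit is a finite union of segments.
\end{lemma}
\begin{proof}
Let $d\in F$ be such that $v=d\bs a$ has a finite orbit. For $\gamma=f\bs a$, the degree $w=d\bs\gamma=f\bs v$ lies in $\Orb_v\subseteq\Orb_a$, and $dw\le\gamma\le w$. For $w\in\Orb_v$, let $\alpha$ be the least element of $\Orb_a\cap[dw,w]$. It remains to show $[\alpha,w]\subseteq\Orb_a$.

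Let $\alpha<m\le w$ and $c=\rho(m,\alpha)$. As above, $d\le c<\id$ and $c$ is not stable. The degree $m'=c\bs\alpha$ lies in $\Orb_a$ and $m'\ge m$. If $m'>m$, choose $e<\id$ with $em'>m$. Then $c'=e\bs c>c$ and $c'm\le c'em'\le cm'\le\alpha$, contrary to the choice of $c$. So $m=m'$.
\end{proof}

\begin{theorem}\label{th:lin}
For a linear parameterization $S$, the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $S$ is finitely based,
\item[(ii)] every finite context with at most three attributes has a finite base,
\item[(iii)] $S$ satisfies {\rm(F1)}, {\rm(F2)}, and {\rm(F3)}.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma~\ref{le:nec}. Assume (iii) and take a finite context $\langle X,Y,I\rangle$.

For $y\in Y$, put $D_y=\bigcup_{x\in X}\Orb_{I_x(y)}$. Every intent takes its value at $y$ in $D_y$. By (F3), there is a finite theory $\Sigma_0$ of true FAIs whose models are the $M$ with $M(y)\in D_y$ for all $y$. Using Lemma~\ref{le:seg}, fix a representation of each $D_y$ as a finite union of segments.

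The greatest $f$ with $M\subseteq f\bs I_x$ is $\min_y\rho(M(y),I_x(y))$. Hence~\eqref{eq:cl} becomes
\begin{equation}\label{eq:minmax}
  M^\cl(z)=\min_{x\in X}\max_{y\in Y}h_{xyz}(M(y)),\qquad\text{where}\quad
  h_{xyz}(t)=\rho(t,I_x(y))\bs I_x(z).
\end{equation}
Each $h=h_{xyz}$ is isotone. It satisfies $h(ct)\ge c\,h(t)$ for $c\in S$, because $\rho(ct,p)\,c\le\rho(t,p)$.

Let $V$ be the finite set consisting of the right endpoints of all the fixed segments and of the values of all $h_{xyz}$ at both endpoints of the segments of $D_y$. For $b_0\in V$, put
\[
  T_{xyz}(b_0)=\{t\in D_y;\ h_{xyz}(t)\ge b_0\}.
\]
In the two claims below, $x,y,z$ are fixed, $h=h_{xyz}$, and $T=T_{xyz}(b_0)$.

\smallskip\noindent
\emph{Claim 1. If $T$ is non-empty, then it has a least element.}

Let $t=\bigwedge T\in D_y$ and suppose $t\notin T$. Then $t$ is a limit point of $D_y$, so $t\in[\alpha,w)$ for one of its segments. For $e\in F$ with $e<\id$ we get $t<e\bs t\le w$, and thus $e\bs t\in T$. Therefore $h(t)\ge h(e(e\bs t))\ge eb_0$. By (F1), the supremum of these $e$ is $\id$. So $h(t)\ge b_0$, a contradiction.

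\smallskip\noindent
\emph{Claim 2. Let $b=cb_0$, where $c\in F$ and $b_0$ is the least element of $V$ with $b_0\ge b$. If $t\in D_y$ and $h(t)\ge b$, then $c\bs t\in T$.}

Let $t$ lie in the segment $[\alpha,w]$ of $D_y$, where $dw\le\alpha$ and $d\in F$. Then $t_0=c\bs t$ lies in $[t,w]\subseteq D_y$. If $h(\alpha)\ge b$ or $t_0=w$, then $h(t_0)\ge b_0$, because $h(\alpha),h(w)\in V$. So assume $h(\alpha)<h(t)$ and $t_0<w$.

Since $t_0$ is not stable, Lemma~\ref{le:div}\,(i) gives $ct_0=t$. Put $p=I_x(y)$, $\eta=\rho(t,p)$, and $\eta_0=\rho(t_0,p)$. Then $\eta=c\bs\eta_0$ in $S$. From $h(\alpha)<h(t)$ and $dt\le\alpha$ we get
\[
  \eta<\rho(\alpha,p)\le\rho(dt,p)=d\bs\eta .
\]
So $\eta$ is not stable, and Lemma~\ref{le:div}\,(i), now used in $S$, gives $c\eta=\eta_0$. Consequently $h(t_0)=c\bs h(t)\ge c\bs b\ge b_0$, which proves the claim.

\smallskip
Let $\Sigma_1$ consist of all true FAIs $A\I\{{}^{b_0\!}/z\}$ such that $b_0\in V$, $z\in Y$, and each $A(y)$ is either $0$ or the least element of some $T_{xyz}(b_0)$. Here $\{{}^{b_0\!}/z\}$ has the value $b_0$ at $z$ and $0$ elsewhere. The theory $\Sigma_1$ is finite.

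Let $M$ be a model of $\Sigma_0$ which is not an intent, and choose $z$ with $b=M^\cl(z)>M(z)$. As $b$ lies in a segment of $D_z$, the least $b_0\in V$ with $b_0\ge b$ lies in the same segment. By Lemma~\ref{le:div}\,(ii), $b=cb_0$ for some $c\in F$. By~\eqref{eq:minmax}, for each $x$ there is an attribute $y=y(x)$ with $h_{xyz}(M(y))\ge b$. By the two claims, the corresponding set $T_{xyz}(b_0)$ has a least element $t_x$, and $ct_x\le M(y(x))$.

Put $A(y)=\bigvee\{t_x;\ y(x)=y\}$. Then $A^\cl(z)\ge b_0$ by~\eqref{eq:minmax}, so $A\I\{{}^{b_0\!}/z\}$ belongs to $\Sigma_1$. It is violated by $M$, because $cA\subseteq M$ and $cb_0>M(z)$. Hence $\Sigma_0\cup\Sigma_1$ is complete.
\end{proof}

Condition (F3) can be verified by inspecting the degrees with finite orbits.

\begin{definition}
A degree $a<1$ is \emph{attracting} if there are $u\in S$ with $u\le\id$ and $v\in L$ such that $u^nv>a$ for all $n\ge0$ and $\bigwedge_nu^nv=a$.
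\end{definition}

\begin{lemma}\label{le:attr}
Assume {\rm(F1)} and {\rm(F2)}. If every $a<1$ with a finite orbit is attracting, then {\rm(F3)} holds.
\end{lemma}
\begin{proof}
Let $E$ be finite and non-empty. By Lemma~\ref{le:seg}, the complement of $\Orb_E$ consists of $[0,\min\Orb_E)$ and of finitely many intervals $(w,\alpha)$, where $\Orb_w$ is finite and $\alpha\in\Orb_E$. The first interval is excluded by the true FAI $0\I\min\Orb_E$.

For $(w,\alpha)$, let $u$ and $v$ witness that $w$ is attracting. Replacing $v$ by some $u^nv$, we may assume $v\le\alpha$. The closure of $uv$ is $\alpha$, so $uv\I\alpha$ is true. For $m\in(w,\alpha)$, take the least $n\ge0$ with $u^{n+1}v\le m$. Then $u^n(uv)\le m<u^n\alpha$, so $m$ violates this FAI.
\end{proof}

\section{Parameterizations by Hedges}\label{sec:hedge}

Let $\otimes$ be any left-continuous t-norm, let ${}^*$ be any hedge with the set $H$ of fixed points, and let $S=S^*$. Orbits now have the form $\Orb_a=\{c^*\to a;\ c\in L\}$. We write $ab$ for $a\otimes b$. In this setting, the condition in Lemma~\ref{le:attr} is also necessary.

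\begin{lemma}\label{le:hattr}
If $S^*$ is $3$-based, then every $a<1$ with a finite orbit is attracting.
\end{lemma}
\begin{proof}
Take a finite base of $(a)$. Call a member \emph{active} if it is violated by degrees $m>a$ arbitrarily close to $a$. Since $\Orb_a$ is finite, every $m>a$ close enough to $a$ violates an active FAI.

Let $l\I r$ be active. There are $m_j$ decreasing strictly to $a$ and $c_j\in H$ with $c_jl\le m_j<c_jr$. Since the FAI is true in $a$, we have $c_jl>a$. For $\delta=l\to a$, this gives $\delta<c_j\le l\to m_j$, and so $\delta$ is a limit point of $H$. Moreover,
\begin{equation}\label{eq:delta}
  \Orb_\delta=\{l\to\gamma;\ \gamma\in\Orb_a\}.
\end{equation}
If $u$ and $v$ witness that $\delta$ is attracting, then $u$ and $vl$ do so for $a$. Indeed, $u^nv>\delta$ gives $u^nvl>a$, and $u^nv\le c_j$ gives $u^nvl\le m_j$.

We use induction on $|\Orb_a|$. After replacing $a$ by $\delta$ and taking a base of the new context, we may assume that $a$ is a limit point of $H$. Let $\gamma$ be the greatest element of $\Orb_a$ below $1$. If some active FAI has $l\le\gamma$, then $l\to\gamma=l\to1$. So~\eqref{eq:delta} gives $|\Orb_\delta|<|\Orb_a|$, and the induction hypothesis applies. Hence we may assume that all active FAIs have antecedents in $J=(\gamma,1]$.

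We have
\begin{equation}\label{eq:J}
  bt>a\qquad\text{for all $b\in J$ and $t>a$.}
\end{equation}
To see this, choose $c\in H$ with $a<c\le t$. Then $c\to a\le\gamma<b$, so $bc>a$. Next, $\gamma=c_0\to a$ for some $c_0>a$. For $b,b'\in J$, two applications of~\eqref{eq:J} give $bb'c_0>a$, that is, $bb'\in J$.

Let $l_0$ be the least antecedent in the base which lies in $J$. Choose $m_0$ with $\gamma<m_0<l_0l_0$. As $m_0$ is not an intent, $ul\le m_0<ur$ for some $u\in H$ and some $l\I r$ in the base. This FAI is true in the intent $\gamma$, so $ul>\gamma$. Thus $u,l\in J$ and $l\ge l_0$. From $ul_0\le m_0<l_0l_0$ we conclude $u<l_0$.

Choose $v>a$ such that every $m\in(a,v]$ violates an active FAI. For such $m$ there are $c\in H$ and $l'\ge l_0$ with $cl'\le m<c$. Then $u\to m\ge c>m$. By Lemma~\ref{le:stab}\,(ii), the sequence $u^n\to m$ reaches a final value, which therefore exceeds $v$. So $u^nv\le m$ for some $n$. On the other hand, $u^nv>a$ for all $n$ by~\eqref{eq:J}. Hence $a$ is attracting.
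\end{proof}

\begin{theorem}\label{th:hedge}
For a left-continuous t-norm $\otimes$ and a hedge ${}^*$, the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $S^*$ is finitely based,
\item[(ii)] $S^*$ is $3$-based,
\item[(iii)] either $\otimes$ is isomorphic to the \L ukasiewicz t-norm and ${}^*$ is the identity, or there is $k\in[0,1)$ such that
\begin{enumerate}
\item[\rm(H1)] $(k,1]$ consists of fixed points of ${}^*$, is closed under $\otimes$, and is isomorphic as an ordered monoid to $(0,1]$ with the usual product;
\item[\rm(H2)] for every $a\in L$ there is $d>k$ such that $\{c^*\to(d\to a);\ c\in L\}$ is finite;
\item[\rm(H3)] every $a<1$ for which $\{c^*\to a;\ c\in L\}$ is finite is attracting.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (iii). In the \L ukasiewicz case $F=L$, (F2) holds with $d=0$, and only $1$ has a finite orbit. In the other case, (H1) gives (F1) with $F=(k,1]$, and (H2) is (F2). In both cases, (i) follows from Lemma~\ref{le:attr} and Theorem~\ref{th:lin}. Clearly (i) implies (ii).

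Assume (ii). Then (F1), (F2), and (H3) hold by Lemmas~\ref{le:nec} and~\ref{le:hattr}. Let $k<1$ be the infimum of $F$ in $L$. Lemma~\ref{le:div}\,(ii) with $b=1$ shows $(k,1]\subseteq F$. The same lemma then shows that for $k<a\le b$ there is $c\in F$ with $cb=a$. We distinguish three cases.

If $k\notin F$, then $F=(k,1]$. Adjoining $k$ as an absorbing element, we get a t-norm on $[k,1]$. Multiplication by $b$ maps $[k,1]$ monotonically onto $[k,b]$, so this t-norm is continuous. It has no zero divisors, and the powers of every $c<1$ tend to $k$ by the definition of $F$. Hence it is isomorphic to the product. This gives (H1), and (F2) gives (H2).

If $k=0\in F$, then $H=L$, the t-norm $\otimes$ is continuous for the same reason, and every $c<1$ is nilpotent. This is the \L ukasiewicz case.

Suppose $0<k\in F$. Then $kk=k$. The set $Z=\{k\to a;\ a\in L\}$ is closed under infima and contains the distinct elements $k\to0$ and $1$. Its elements are stable, so they have finite orbits by (F2). For $a<a'$ in $Z$ we have $ka'>a$, and any $m\in(a,ka')$ satisfies $a<k\to m<a'$. Thus $Z$ is a non-trivial, complete, densely ordered chain, and so it is uncountable. This contradicts Lemma~\ref{le:count}\,(ii).
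\end{proof}

\section{Finite Contexts and Finite Theories}\label{sec:MW}

We now assume only that $S$ is commutative. Its maps need not be comparable with each other or with the identity.

\begin{definition}
A parameterization has the \emph{Minkowski--Weyl property} if, for every finite $Y$, the systems of intents of finite contexts are exactly the systems of models of finite theories.
\end{definition}

\begin{theorem}\label{th:MW}
For a commutative parameterization $S$ (closed under suprema), the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $S$ has the Minkowski--Weyl property,
\item[(ii)] $S$ is $3$-based and $L$ is a union of finitely many orbits,
\item[(iii)] $S=\{b\mapsto c\otimes b;\ c\in L\}$ for a t-norm $\otimes$ isomorphic to the \L ukasiewicz t-norm.
\end{enumerate}
\end{theorem}
\begin{proof}
To see that (i) implies (ii), consider the empty theory in one attribute.

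Assume (ii), and put $U_a=\{f\in S;\ f\bs a>a\}$. By~\eqref{eq:comp}, $U_b\subseteq U_a$ for $b\in\Orb_a$. Together with Lemma~\ref{le:limit}, this gives $U_p=U_s$ for every limit point $p$ of $\Orb_s$. For $a<1$, one of the finitely many orbits covering $L$ is uncountable in every right neighborhood of $a$. Then $a$ is a limit point of this orbit, and so are all but countably many of its elements. Hence
\begin{equation}\label{eq:U}
  \text{every $a<1$ is a limit point of } \{m;\ U_m=U_a\}.
\end{equation}
We derive (iii) in four steps.

\smallskip\noindent
\emph{Step 1. For every $b<1$, the orbit $\Orb_b$ meets $(b,1)$.}

Suppose not, and put $a=\top\bs b=\min\Orb_b$. For $f\in U_b$ we have $f\bs b=1$, and so $f\bs a=1$. For $f\notin U_b$ we have $f\bs a\le a$, and so $f\bs a=a$. Thus $\Orb_a=\{a,1\}$. If $m>a$ and $U_m=U_a$, then $f\bs m=1$ for $f\in U_a$, and $a\le f\bs m\le m$ for all other $f$. By~\eqref{eq:U}, this contradicts Lemma~\ref{le:count}\,(i).

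It follows that only $1$ has a finite orbit, since Step~1 would fail for the greatest element below $1$ of any other finite orbit. Lemma~\ref{le:stab}\,(ii) now gives, for $a<1$,
\begin{equation}\label{eq:nil}
  f\in U_a \quad\text{iff}\quad f^n\bs a=1 \text{ for some $n$}\quad\text{iff}\quad f^n1\le a \text{ for some $n$.}
\end{equation}

\noindent
\emph{Step 2. We have $\bigwedge_{f\in U_a}f\bs a=a$ for all $a<1$, and $\top=\id$.}

Put $k=\bigvee U_a$, so that the infimum equals $k\bs a\ge a$. Suppose $k\in U_a$. By~\eqref{eq:nil}, the sequence $k^n\bs a$ has a last term $b<1$. Every $f\in U_b\subseteq U_a$ satisfies $f\bs b\ge k\bs b=1$, contrary to Step~1. So $k\bs a=a$.

By~\eqref{eq:nil} and commutativity, $f\in U_a$ implies $f\top\in U_a$. Therefore
\[
  \top\bs a=\textstyle\bigwedge_{f\in U_a}(f\top)\bs a\ge a .
\]
So $\top a\le a$ for all $a$, and $\top=\id$.

\smallskip\noindent
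\emph{Step 3. Every $f\in S$ other than $\id$ satisfies $f^n1=0$ for some $n$.}

As $f<\id$, it lies in some $U_b$. So $p=\bigwedge_nf^n1<1$ by~\eqref{eq:nil}. We have $f\in U_m$ for all $m\in(p,1)$, whence $f\in U_p$ by~\eqref{eq:U}. Thus some power $d$ of $f$ satisfies $d1=dp=p$.

Suppose $p>0$. Choose $s$ such that $0$ is a limit point of $\Orb_s$, and consider the context with the rows $(0,p)$ and $(s,1)$. Let $t\in\Orb_s$, $t>0$. The map $\rho(t,0)$ lies in $U_0$, which is contained in $U_p$ by~\eqref{eq:nil}. So $(t,p)$ is not an intent: its closure is $(t,\rho(t,0)\bs p)$.

By~\eqref{eq:viol}, there are $h\in S$ and a member $(A_1,A_2)\I(B_1,B_2)$ of a fixed finite base with $hA\subseteq(t,p)$ and $hB_2>p$. Since this FAI is true in $(0,p)$, we have $A_1>0$. From $h1>p$ we get $hp=hd1=dh1\ge p$, so $h^n1\ge p$ for all $n$. Hence $h\notin U_0=U_s$, and
\[
  0<A_1\le h\bs t\le t .
\]
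This is impossible for small $t$, because the base is finite. So $p=0$.

\smallskip\noindent
\emph{Step 4. For every $b$, we have $\{fb;\ f\in S\}=[0,b]$.}

One inclusion follows from $\top=\id$. Let $a\le b$ and $a'=\rho(b,a)b$, and suppose $a'<a$. By Step~2, there is $f\ne\id$ with $f\bs a'<a$, that is, $fa>a'$. By Step~3, the sequence $b,fb,f^2b,\dots$ has a first term smaller than $a$. This term is at least $fa>a'$, contrary to the definition of $a'$.

\smallskip
In particular, each $c\in L$ equals $f_c1$ for some $f_c\in S$. This map is unique, because $fb=ff_b1=f_b(f1)$ for all $f\in S$. The operation $c\otimes b=f_cb=f_cf_b1$ is a t-norm. It is continuous by Step~4, and all $c<1$ are nilpotent by Step~3. This proves (iii).

Finally, assume (iii). After a change of scale, $\otimes$ is the \L ukasiewicz t-norm. By Theorem~\ref{th:hedge}, $S$ is finitely based. Let $\Sigma$ be a finite theory. Encode $M\in L^Y$ by $\xi_y=1-M(y)$ and an additional coordinate $\xi_0=0$. Then $M$ is a model of $\Sigma$ iff
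\[
  \max\bigl(\xi_0,\max_y(B(y)-1+\xi_y)\bigr)\le\max\bigl(\xi_0,\max_y(A(y)-1+\xi_y)\bigr)
  \qquad(A\I B\in\Sigma).
\]
Now let all coordinates range over $\mathbb{R}\cup\{-\infty\}$ and add the inequalities $\xi_0\le\xi_y\le\xi_0+1$. By~\cite[Theorem~1]{GK}, the solutions of a finite system of max-plus linear inequalities are the combinations $\max_i(\lambda_i+\xi^i)$ of finitely many solutions $\xi^i$. Here every solution other than the constant $-\infty$ has finite coordinates. So we may assume $\xi^i_0=0$, and $\xi^i$ encodes a model $M_i$.

If $\xi=\max_i(\lambda_i+\xi^i)$ encodes a model $M$, then all $\lambda_i\le0$ and $\xi_y=\max_i\max(0,\lambda_i+\xi^i_y)$. That is,
\[
  M=\textstyle\bigcap_i(c_i\to M_i),\qquad\text{where } c_i=\max(0,1+\lambda_i).
\]
Conversely, all intersections of shifts of models are models~\cite[Theorem~5]{Vy}. So the models of $\Sigma$ are the intents of the context with the rows $M_i$, which proves (i).
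\end{proof}

\section{Illustrative Examples}\label{sec:ex}

\begin{example}
(a) The product t-norm with the identity hedge satisfies (H1)--(H3) with $k=0$. It is finitely based but lacks the Minkowski--Weyl property. The minimum and the nilpotent minimum fail (H1) for every hedge. The ordinal sum of a lower \L ukasiewicz component and an upper product component, with the identity hedge, satisfies (H1) and (H3) but fails (H2) at $a=0$.

(b) The following t-norms are lexicographic constructions of a known kind, cf.~\cite{Ha}. Let $T=\{0=\sigma_0<\sigma_1<\cdots\}$ be an additive submonoid of $[0,\infty)$ with $\sigma_i\to\infty$. Write each positive degree uniquely as $\langle\sigma_i,r\rangle=2^{-i-1}(1+r)$ with $r\in(0,1]$. Let $0$ be absorbing, and put
\[
  \langle\sigma,r\rangle\otimes\langle\sigma',r'\rangle=\langle\sigma+\sigma',rr'\rangle .
\]
This is a left-continuous t-norm, and it is discontinuous at $(\frac12,c)$ for $\frac12<c<1$. Take the identity hedge. Then (H1) holds with $k=\frac12$. Condition (H2) follows from
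\[
  \langle0,r\rangle\to\langle\sigma,r\rangle=\langle\sigma,1\rangle,\qquad
  \Orb_{\langle\sigma,1\rangle}\subseteq\{\langle\sigma',1\rangle;\ \sigma'\le\sigma\},\qquad
  \Orb_0=\{0,1\}.
\]
No degrees other than $0$ and the $\langle\sigma,1\rangle$ have finite orbits. For $i\ge1$, the degree $\langle\sigma_i,1\rangle$ is attracting with $u=\langle0,\frac12\rangle$ and $v=\langle\sigma_{i-1},1\rangle$. The degree $0$ is attracting with $u=\langle\sigma_1,1\rangle$ and $v=1$. By Theorem~\ref{th:hedge}, every finite context has a finite base.

The positive degrees with finite orbits form a copy of $T$ with the order reversed, so the t-norm determines $T$ as an ordered monoid. Take $T=\{m+n\tau;\ m,n=0,1,\dots\}$ with $\tau>1$ irrational. An isomorphism between two such ordered monoids fixes their least positive element $1$, and hence fixes every element. We thus obtain continuum many non-isomorphic finitely based t-norms.

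(c) In (b), take a submonoid $T'\subseteq T$. Let $a^*$ be the greatest element of $\{0\}\cup\{\langle\sigma,r\rangle;\ \sigma\in T',\ 0<r\le1\}$ not exceeding $a$. This is a hedge, and (H1) and (H2) still hold. Condition (H3) holds iff $T'\ne\{0\}$, as one sees at the degree $0$. So finite bases are compatible with hedges other than the identity.
\end{example}

\begin{example}
(a) Let $\oplus$ be a right-continuous t-conorm, and let $S$ consist of the connections with the upper adjoints $b\mapsto c\oplus b$, $c\in L$, as in~\cite[Example~1\,(e)]{Vy}. Then $S$ is commutative, closed under suprema, and $\Orb_0=L$. By Theorem~\ref{th:MW}, it is finitely based iff $\oplus$ is isomorphic to the \L ukasiewicz t-conorm. In all other cases, some context with at most three objects and three attributes has no finite base.

(b) Commutativity is needed in Theorem~\ref{th:MW}. Let $S$ be obtained by closing the group $G$ of all order automorphisms of $L$ under suprema. Systems of intents and of models are $G$-invariant, and the action of $G$ splits $L^Y$ into finitely many classes. One FAI $M\I M^\cl$ for each class gives a complete theory of any context. One row from each class of models gives a context for any theory. So $S$ has the Minkowski--Weyl property.
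\end{example}

\section{Conclusion}

For real-valued data, the existence of finite bases strongly restricts the semantics of fuzzy attribute implications. We have classified the left-continuous t-norms and hedges which guarantee finite bases, and reduced the question for linear parameterizations to two structural conditions and to contexts with one attribute. Among commutative uniform parameterizations, the \L ukasiewicz semantics is the only one under which finite data and finite theories can replace each other. We have not classified the finitely based parameterizations which are not linear, nor those which treat attributes differently or mix them.

\end{document}
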